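# Is Influence Mutual? Reciprocity of Lifts in Contagion (Without Timestamps)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *lift* of $u$ on $v$ measures how much seeding $u$ raises the chance that $v$ is eventually infected. Amin, Heidari and Kearns observed that lifts are symmetric when an independent cascade runs on an undirected network. We prove the converse: if the lifts of a finite directed network are symmetric under even one product seed distribution, then so are its transmission probabilities. This follows from a new inequality for directed percolation, which has a classical trace inequality for M-matrices as a limiting case. The inequality also yields a test for undirectedness on unknown networks of bounded weighted degree. The test uses $\tilde O(\epsilon^{-2})$ cascades, however large the network, and this is optimal up to logarithmic factors. Finding even one edge can take $\Omega(\log n)$ cascades.

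## 1. Introduction

We ask whether the outcomes of a contagion reveal that influence in the underlying network is mutual. As in Amin et al. (2014), the learner sees a random seed set and the final infected set. It sees neither the network nor the order of infections.

Consider a firm that hands out samples at random and later surveys who has adopted its product. Before fitting an undirected model, it would like to know whether some customers lead and others follow. A natural check is to compare the lift of $u$ on $v$ with the lift of $v$ on $u$. Every undirected network passes this check. Can a directed network pass it too?

On a tree it cannot, because the two lifts across an edge are proportional to the two transmission probabilities. With cycles, indirect paths can cancel or reverse the asymmetry of an edge, and the lifts can point the wrong way on almost every arc (Section 5).

Our main result is that the cancellation is never complete. Transmission asymmetry and lift asymmetry always have a positive inner product, unless the former is zero (Theorem 1). This needs no assumption on degrees, cycles or the strength of the contagion. We then use the inequality to test undirectedness from a number of cascades that does not grow with the network (Theorem 3), and we give a nearly matching lower bound (Theorem 4).

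### 1.1. Related Work

Amin et al. (2014) introduced lifts in order to learn trees, and noted their symmetry in passing. A finite-horizon form of the symmetry appears in arXiv:2409.04483. We know of no earlier converse. Directional asymmetries have been used as evidence of influence on known networks (Anagnostopoulos et al., 2008), though they can be confounded in observational data (Shalizi & Thomas, 2011). Here the seeds are random and the network is unknown.

Algorithms that reconstruct the network use at least logarithmically many cascades, with timestamps (Netrapalli & Sanghavi, 2012) or without them (Hoffmann & Caramanis, 2019). Mossel & Sridhar (2024) find vertices of very high degree from a constant number of timestamped cascades. Boot & Juodis (2026) test for the absence of peer effects without recovering the network. Our null hypothesis allows strong influence, provided that it is mutual.

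The closest mathematical result is due to Fiedler et al. (1985): a nonsingular $k\times k$ M-matrix $Q$ satisfies $\operatorname{tr}(Q^{\top}Q^{-1})\le k$, with equality only if $Q$ is symmetric. That inequality is the subcritical mean-field limit of ours (Section 3.3). Perrot & Pham (2016) and Chan (2018) show that the greedoid polynomial of an Eulerian digraph, and hence its rooted reliability, does not depend on the root. Theorem 2 gives an inequality for all digraphs and a converse to their result.

We borrow several tools. The treatment of sink components as local-lemma events comes from cluster popping (Gorodezky & Pak, 2014; Guo & Jerrum, 2019). Lemma 2 is a form of the log-convexity of Shearer's region (Shearer, 1985; Scott & Sokal, 2005), and we include its proof. The new step is to interpolate between the sinks and the sources of one network. U-statistics for Frobenius norms are standard in covariance testing (Cai & Ma, 2013), and Lemma 6 is a standard calculation for hidden permutations (see Elimelech & Huleihel, 2023).

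## 2. Models

A *network* on a set $V$ of $n$ vertices assigns a probability $p_{uv}\in[0,1)$ to each ordered pair, with $p_{uu}=0$. Each arc $u\to v$ is *active* independently with probability $p_{uv}$. Independently of the arcs and of the other vertices, each vertex $u$ joins the seed set $S$ with probability $q_u\in[0,1)$. The infected set $A=A(S)$ consists of the vertices reachable from $S$ along active arcs. This is the independent cascade model (Kempe et al., 2003), and a *cascade* is one observation $(S,A)$.

The network is *undirected* if $p=p^{\top}$. In that case the law of $(S,A)$ is unchanged if the two arcs of each pair share one coin, since a spreading infection tries at most one of them. This is the model of Amin et al. (2014).

The lift of $u$ on $v$ is
$$L_{uv}=P(v\in A(S\cup\{u\}))-P(v\in A(S)).$$
For $q_u>0$ it equals $P(v\in A\mid u\in S)-P(v\in A)$, which is their $L(v\mid u)$. For $q\equiv0$ it is the probability that the singleton seed $u$ infects $v$. Section 3 therefore covers both passive and active seeding.

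We work with the *rates* $\beta_{uv}=-\log(1-p_{uv})$ and write $\beta(X,Y)=\sum_{u\in X,v\in Y}\beta_{uv}$. The probability that no arc from $X$ to $Y$ is active is $e^{-\beta(X,Y)}$. Finally,
$$\iota_u=(1-q_u)e^{-\beta(V,u)}>0$$
is the probability that $u$ is unseeded and has no active incoming arc.

## 3. Exactly Recognizing Undirected Networks from Lifts

**Theorem 1.** *For every network and every product seed distribution,*
$$\sum_{\{u,v\}}(\beta_{uv}-\beta_{vu})(L_{uv}-L_{vu})\;\ge\;\sum_{\{u,v\}}\iota_u\iota_v\,(\beta_{uv}-\beta_{vu})^2. \tag{1}$$
*In particular, the lifts are symmetric if and only if the network is undirected.*

Individual terms on the left can be negative. We regroup the sum by vertex sets and show that every set contributes a nonnegative amount.

### 3.1. Characterizing Directed Lifts

For nonempty $X\subseteq V$, let $\psi(X)$ be the probability that $X$ contains no seed and no active arc enters it. For $v\in X$, let $\phi_v(X)$ be the probability that every vertex of $X$ reaches $v$ along active arcs inside $X$. Define
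$$F(X)=\sum_{v\in X}\big(\beta(X,v)-\beta(v,X)\big)\,\phi_v(X).$$

**Lemma 1.** *We have $L_{uv}=\sum_{X\ni u,v}\psi(X)\phi_v(X)$. Consequently, the left side of (1) equals $\sum_X\psi(X)F(X)$.*

*Proof.* Let $I_v$ be the set of vertices that reach $v$, including $v$ itself. Adding the seed $u$ changes the state of $v$ exactly when $u\in I_v$ and $I_v\cap S=\emptyset$. The event $\{I_v=X,\ X\cap S=\emptyset\}$ is the intersection of the events defining $\psi(X)$ and $\phi_v(X)$, and these depend on disjoint sets of coins. This proves the first claim.

The left side of (1) equals $\sum_{u,v}(\beta_{uv}-\beta_{vu})L_{uv}$, summed over ordered pairs. Substituting the first claim and summing over $u\in X$ gives the second. □

### 3.2. Sinks and Sources

Fix $X$ and consider only the arcs inside it. Let $d_v=\beta(X,v)-\beta(v,X)$. For $K\subseteq X$, put
$$d(K)=\sum_{v\in K}d_v=\beta(X\setminus K,K)-\beta(K,X\setminus K).$$

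Call a nonempty set $K$ a *sink* if its active arcs make it strongly connected and no active arc leaves it. Define a *source* in the same way, with no active arc entering. Every outcome has at least one sink and at least one source.

Let $s(K)$ be the probability that $K$ is strongly connected, which is $1$ for singletons. For $t\in[0,1]$, set
$$w_t(K)=s(K)\,e^{-\beta(K,X\setminus K)}\,e^{-t\,d(K)}.$$
Then $w_0(K)$ is the probability that $K$ is a sink, and $w_1(K)$ is the probability that $K$ is a source. For $U\subseteq X$, define
$$Z_t(U)=\sum_{\mathcal K}(-1)^{|\mathcal K|}\prod_{K\in\mathcal K}w_t(K),$$
where $\mathcal K$ ranges over families of pairwise disjoint nonempty subsets of $U$, including the empty family.

Distinct sinks are disjoint. Whether $K$ is a sink depends only on arcs with tail in $K$, so these events are independent for disjoint sets. Expanding the product below therefore gives
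$$Z_t(U)=E\prod_{\text{sinks }K\subseteq U}\big(1-e^{-t\,d(K)}\big). \tag{2}$$
Setting $t=0$, and applying the same inclusion–exclusion to sources with heads in place of tails, we get
$$Z_0(U)=P(U\text{ contains no sink}),\qquad Z_1(U)=P(U\text{ contains no source}). \tag{3}$$

Call $X$ *irreducible* if the arcs of positive probability make it strongly connected. In that case, with positive probability $X$ is the only sink and the only source. Both quantities in (3) are then positive for $U\ne X$, and they vanish for $U=X$.

**Lemma 2.** *Let $X$ be irreducible and $W\subseteq U\subsetneq X$. On $[0,1]$, the function $Z_t(U)$ is positive and $Z_t(W)/Z_t(U)$ is log-convex.*

*Proof.* We use induction on $|U|$. The empty set is trivial. Let $z\in U$. Grouping the families by the member that contains $z$, if there is one, gives
$$Z_t(U)=Z_t(U\setminus z)\,\big(1-\rho(t)\big),\qquad \rho(t)=\sum_{K:\,z\in K\subseteq U}w_t(K)\,\frac{Z_t(U\setminus K)}{Z_t(U\setminus z)}. \tag{4}$$
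Products and convergent sums of log-convex functions are log-convex, the latter by Hölder's inequality. Each nonzero $w_t(K)$ is log-linear in $t$, so by induction $\rho$ is log-convex, and in particular convex.

Since $Z_0(U)$ and $Z_1(U)$ are positive, $\rho(0)$ and $\rho(1)$ are less than $1$. Hence $\rho<1$ on $[0,1]$, and $Z_t(U)>0$. Moreover, $Z_t(U\setminus z)/Z_t(U)=\sum_{j\ge0}\rho(t)^j$ is log-convex. For $W\neq U$, choose $z\in U\setminus W$ and multiply by $Z_t(W)/Z_t(U\setminus z)$. □

**Theorem 2.** *For every $X$ we have $F(X)\ge0$. If $X$ is irreducible, equality holds exactly when $X$ is Eulerian, meaning that $d_v=0$ for all $v\in X$.*

*Proof.* $F(X)$ is continuous in the rates, so it suffices to treat irreducible $X$.

Differentiate (2) at $t=0$ with $U=X$. Outcomes with two or more sinks contribute nothing, and an outcome whose only sink is $K$ contributes $d(K)$. All of $X$ reaches $v$ exactly when there is a single sink and it contains $v$. Hence
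$$\frac{d}{dt}Z_t(X)\Big|_{t=0}=\sum_{v\in X}d_v\,\phi_v(X)=F(X).$$

Now apply (4) with $U=X$ and any $z\in X$. By Lemma 2, $\rho$ is convex. Since $Z_0(X)=Z_1(X)=0$, we have $\rho(0)=\rho(1)=1$. Thus $\rho'(0)\le0$, and
$$F(X)=-Z_0(X\setminus z)\,\rho'(0)\ge0.$$

If some $d_z\ne0$, use that $z$. The term $K=\{z\}$ of $\rho$ is a positive multiple of $e^{-td_z}$, so $\rho$ is strictly convex and $F(X)>0$. If all $d_v$ vanish, then $F(X)=0$ by definition. □

*Proof of Theorem 1.* By Lemma 1 and Theorem 2, the left side of (1) is at least the contribution of the sets of size two. For $X=\{u,v\}$,
$$\psi(X)=\iota_u\iota_v\,e^{\beta_{uv}+\beta_{vu}},\qquad F(X)=(\beta_{uv}-\beta_{vu})(p_{uv}-p_{vu}).$$
Their product is
$$\iota_u\iota_v(\beta_{uv}-\beta_{vu})(e^{\beta_{uv}}-e^{\beta_{vu}})\ge\iota_u\iota_v(\beta_{uv}-\beta_{vu})^2.$$
This proves (1), so symmetric lifts force $p=p^\top$. Conversely, in an undirected network $L_{uv}$ is the probability that $u$ and $v$ lie in the same unseeded active component, which is symmetric. □

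### 3.3. Consequences

**Corollary 1.** *Suppose that $\iota_u\ge\iota$ for all $u$.*

*(a) In the Frobenius norm, $\|L-L^\top\|_F\ge\iota^2\|p-p^\top\|_F$.*

*(b) If $p\neq p^\top$, some pair with $p_{uv}>p_{vu}$ has $L_{uv}-L_{vu}\ge\iota^2(p_{uv}-p_{vu})$.*

*Proof.* Note that $|\beta_{uv}-\beta_{vu}|\ge|p_{uv}-p_{vu}|$. For (a), apply Cauchy–Schwarz to the left side of (1). For (b), some asymmetric pair must contribute at least as much to the left side of (1) as to the right. □

Theorem 2 also gives the converse to root independence. If $V$ is irreducible and $\phi_v(V)$ does not depend on $v$, then $F(V)=0$ because $\sum_v d_v=0$. So the network is Eulerian.

To recover the trace inequality of Fiedler et al. (1985), rescale so that $Q=I-R$, where $R$ is nonnegative with spectral radius below $1$. Replace each index by $N$ vertices, give arcs from class $i$ to class $j$ the rate $R_{ij}/N$, and take $q\equiv0$.

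For $u$ and $v$ in classes $i\ne j$, we have $NL_{uv}\to\sum_{\ell\ge1}(R^\ell)_{ij}=(Q^{-1})_{ij}$. The upper bound is a union bound over paths. The lower bound is Bonferroni's inequality over paths of bounded length, whose pair terms total $O(N^{-2})$. The left side of (1) therefore tends to
$$\sum_{i,j}(R_{ij}-R_{ji})(Q^{-1})_{ij}=k-\operatorname{tr}(Q^\top Q^{-1}).$$

## 4. Testing with a Constant Number of Passive Cascades

Let $\mathcal N(B,\Delta)$ be the class of networks and seed distributions satisfying
$$\beta(V,v)\le B,\qquad \beta(v,V)\le B,\qquad \Delta\le q_v\le1-\Delta\qquad\text{for all }v.$$
The rate bounds hold with $B=r\log(1/\Delta)$ whenever all degrees are at most $r$ and all $p_{uv}\le 1-\Delta$. The class also contains dense networks with weak arcs. We do not assume that the contagion is subcritical.

The learner knows $B$, $\Delta$ and the seed probabilities. A network is *$\epsilon$-far from undirected* if $\|p-p^\top\|_F^2\ge\epsilon^2n$. In this section, $C$ denotes constants that depend only on $B$ and $\Delta$. Put
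$$D=L-L^\top,\qquad \mu=\frac{\|D\|_F^2}{2n},\qquad \mu_0=\tfrac12(\Delta e^{-B})^4\epsilon^2 .$$
Undirected networks have $\mu=0$. By Corollary 1(a), $\epsilon$-far networks have $\mu\ge\mu_0$. We will estimate $\mu$ without estimating the individual lifts.

### 4.1. Characterizing the Effect of One Seed

Let $N_u=A(S\cup\{u\})\setminus A(S)$ and $J_v=|I_v|\,\mathbf 1[v\notin A]$. Then $P(v\in N_u)=L_{uv}$ and $\sum_u|N_u|=\sum_vJ_v$. Seeds are independent of arcs, so for integers $k\ge0$,
$$P(J_v\ge k)\le(1-\Delta)^k,\qquad E(J_v-k)^+\le\frac{(1-\Delta)^k}{\Delta},\qquad EJ_v^2\le\frac2{\Delta^2}. \tag{5}$$

In a directed network a single $N_u$ can be very large. The next lemma shows that large sets carry little of the total lift.

**Lemma 3.** *There is $c_0=c_0(B,\Delta)>0$ such that*
$$\frac1n\sum_uE\Big[|N_u|\min\{1,|N_u|/\sqrt n\}\Big]\le Cn^{-c_0}.$$

*Proof.* Let $b_u$ count the vertices reachable from $u$ in at most $k$ active steps. If the current ball has $b$ vertices, the number added in the next step is dominated by a Poisson variable of mean $Bb$. The new size thus has conditional second moment at most $(2+B)^2b^2$. Hence $Eb_u^2\le(2+B)^{2k}$.

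Let $e_u$ count the vertices of $N_u$ at active distance more than $k$ from $u$. Each $v$ is counted for at most $(J_v-k)^+$ vertices $u$, since a shortest path from any such $u$ contains $k$ members of $I_v$ within distance $k$ of $v$.

The function $z\mapsto z\min\{1,z/\sqrt n\}$ is increasing and $2$-Lipschitz, and $|N_u|\le b_u+e_u$. By (5), the average in the lemma is at most
$$(2+B)^{2k}/\sqrt n+2(1-\Delta)^k/\Delta.$$
Take $k=\lfloor\log n/(8\log(2+B))\rfloor$. □

**Lemma 4.** *Let $\kappa_0=2(B+1)/\Delta^2$. If the network is undirected, then $\operatorname{Var}|A|\le\kappa_0n$.*

*Proof.* Use one coin per edge. Then $I_v$ is the active component of $v$, and (5) still holds. Switching on the seed $u$ raises $|A|$ by $J_u$. Switching on the edge $\{u,v\}$ raises it by at most $\max\{J_u,J_v\}$. The Efron–Stein inequality gives
$$\operatorname{Var}|A|\le\sum_uq_uEJ_u^2+\sum_{\{u,v\}}p_{uv}E[J_u^2+J_v^2]\le\kappa_0n.\qquad\square$$

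### 4.2. Algorithm

Write $\langle a,b\rangle=n^{-1/2}\sum_ua_ub_u$. A *block* consists of two independent cascades $(S,A)$ and $(S',A')$. From it we form the vectors
$$x_u=\mathbf 1[u\in S]/q_u-1,\qquad y_v=\mathbf 1[v\in A]-\mathbf 1[v\in A'].$$
The $x_u$ are independent and centered, with $|x_u|\le1/\Delta$ and $Ex_u^2\le1/\Delta$. For any function $f$ of $S$ and the block's other coins,
$$E[x_uf(S)]=E[f(S\cup\{u\})-f(S)]. \tag{6}$$
In particular $E[x_uy_v]=L_{uv}$. So for two blocks, $\langle x^1,x^2\rangle\langle y^1,y^2\rangle-\langle x^1,y^2\rangle\langle x^2,y^1\rangle$ has mean $\mu$.

The factor $\langle y^1,y^2\rangle$ can have large variance when the network is directed. We therefore clip it. By Lemma 4, large values of this factor are themselves evidence that the network is directed, and the algorithm checks for them separately.

**Algorithm 1** (Reciprocity test).

1. Input: $2m$ cascades, with $m$ even, grouped into blocks $(x^i,y^i)$ for $i=1,\dots,m$.
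2. Let $\tau(z)=\sqrt m\,\tanh(z/\sqrt m)$.
3. Compute $\hat\kappa=\frac2m\sum_{i=1}^{m/2}\tau(\langle y^{2i-1},y^{2i}\rangle)^2$.
4. Compute $T=\binom m2^{-1}\sum_{i<j}h_{ij}$, where
$$h_{ij}=\langle x^i,x^j\rangle\,\tau(\langle y^i,y^j\rangle)-\langle x^i,y^j\rangle\langle x^j,y^i\rangle .$$
5. Return "directed" if $\hat\kappa>6\kappa_0$ or $T>\mu_0/2$. Otherwise return "undirected".

### 4.3. Analysis

Write $G=\langle x^1,x^2\rangle$, $H=\langle y^1,y^2\rangle$ and $\kappa=E\,\tau(H)^2$.

**Lemma 5.** *If $\kappa\le12\kappa_0$ and $2\le m\le n^{c_0}$, then*
$$E(T-\mu)^2\le C\left(\frac\mu m+\frac{\log^2m}{m^2}\right).$$

*Proof.* We first find the conditional mean $g$ of $h_{12}$ given the first block, whose vectors we call $(x,y)$. Let $E_2$ average over the second block, and let $N_u$ and $J_v$ refer to that block's first cascade. Adding $u$ to its seeds changes $H$ by $\delta_u=\langle y,\mathbf 1_{N_u}\rangle$, where $|\delta_u|\le|N_u|/\sqrt n$. By (6),
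$$E_2[G\,\tau(H)]=\frac1{\sqrt n}\sum_ux_u\,E_2[\tau(H+\delta_u)-\tau(H)].$$
Replacing each increment by $\delta_u$ would give $x^\top Ly/n$. The subtracted term of $h_{12}$ has conditional mean $x^\top L^\top y/n$. Thus
$$g=x^\top Dy/n+\xi,$$
where $\xi$ is the error of the replacement.

We have $\tau'=1-\tau^2/m\in[0,1]$ and $|\tau''|\le1$. It follows that
$$|\tau(H+\delta)-\tau(H)-\delta|\le|\delta|\min\{1,\ \tau(H)^2/m+|\delta|\},$$
and so
$$|\xi|\le\frac1{\Delta n}\sum_uE_2\Big[|N_u|\min\{1,\ \tau(H)^2/m+|N_u|/\sqrt n\}\Big]. \tag{7}$$

Bounding the minimum by $1$ and using (5) gives $|\xi|\le\Delta^{-2}$. Next, since $\tau^2\le m$, for every integer $k\ge 0$,
$$E[J_v\,\tau(H)^2/m]\le k\kappa/m+E(J_v-k)^+.$$
Take $k=\lceil(\log m)/\Delta\rceil$. Then (5), (7) and Lemma 3 give $E|\xi|\le C(\log m)/m$. As $\xi$ is bounded, $E\xi^2$ obeys a bound of the same form. Since $E[x^\top Dy]/n=\mu$, we obtain
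$$|ET-\mu|\le C(\log m)/m .$$

We turn to the variance. Since $\|y\|_2^2\le n$ and the $x_u$ are independent and centered,
$$E(x^\top Dy/n)^2\le E\|D^\top x\|_2^2/n\le2\mu/\Delta .$$
Hence $Eg^2\le C(\mu+(\log m)/m)$.

By Hoeffding's inequality, applied conditionally on one block, each of $G$, $\langle x^1,y^2\rangle$ and $\langle x^2,y^1\rangle$ exceeds $z$ in absolute value with probability at most $2e^{-z^2/C}$. By Cauchy–Schwarz, the subtracted term of $h_{12}$ has second moment at most $C$. For the other term, take $\ell$ to be a large constant times $\log m$. Then
$$E[G^2\tau(H)^2]\le \ell\kappa+m\,E[G^2;\,G^2>\ell]\le C\log m .$$

The variance formula for U-statistics now gives
$$\operatorname{Var}T\le\frac4mEg^2+\frac4{m^2}Eh_{12}^2\le C\left(\frac\mu m+\frac{\log m}{m^2}\right).$$
Adding the squared bias completes the proof. □

**Theorem 3.** *Let $0<\epsilon\le1$ and $n\ge(2/\epsilon)^C$. With $M=O_{B,\Delta}(\epsilon^{-2}\log(2/\epsilon))$ cascades and $O(M^2n)$ time, Algorithm 1 is correct with probability at least $2/3$ on every member of $\mathcal N(B,\Delta)$ that is either undirected or $\epsilon$-far from undirected.*

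*Proof.* Let $m$ be an even integer of order $\epsilon^{-2}\log(2/\epsilon)$, with a sufficiently large constant. The hypothesis on $n$ ensures $m\le n^{c_0}$. By Lemma 5 and Markov's inequality, whenever $\kappa\le12\kappa_0$,
$$P\big(|T-\mu|\ge\tfrac12\max\{\mu,\mu_0\}\big)\le1/6. \tag{8}$$

Suppose that the network is undirected. Let $\Gamma_{uv}$ be the covariance of $\mathbf 1[u\in A]$ and $\mathbf 1[v\in A]$. It is at most $1/4$, and it is nonnegative by Harris's inequality. By Lemma 4,
$$\kappa\le EH^2=\frac1n\sum_{u,v}(2\Gamma_{uv})^2\le\frac1n\sum_{u,v}\Gamma_{uv}=\frac{\operatorname{Var}|A|}n\le\kappa_0 .$$
So $P(\hat\kappa>6\kappa_0)\le1/6$. Together with (8) for $\mu=0$, this bounds the error probability by $1/3$.

Suppose instead that the network is $\epsilon$-far, so that $\mu\ge\mu_0$. If $\kappa\le12\kappa_0$, then (8) gives $T>\mu_0/2$ with probability at least $5/6$. Otherwise $\kappa>12\kappa_0\ge96$. Since $\tau^2\le m$, we have $\operatorname{Var}\hat\kappa\le2\kappa$, and Chebyshev's inequality gives $P(\hat\kappa\le6\kappa_0)\le8/\kappa<1/3$. □

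### 4.4. Necessary Dependence on $\epsilon$

**Theorem 4.** *For small enough $\epsilon$ and all $n\ge1/\epsilon$, any test with the correctness guarantee of Theorem 3 on $\mathcal N(3,1/2)$ needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ cascades.*

We use the fact that shuffling hides weak dependence.

**Lemma 6.** *Let $\Pi$ be a law on a finite set of pairs, with marginals $\Pi_1,\Pi_2$ and $s=\chi^2(\Pi\,\|\,\Pi_1\otimes\Pi_2)<1$. Draw $N$ independent pairs and permute their second coordinates uniformly. The resulting law has $\chi^2$-divergence at most $s/(1-s)$ from $\Pi_1^{\otimes N}\otimes\Pi_2^{\otimes N}$.*

*Proof.* The matrix $Y_{ab}=\Pi(a,b)/\sqrt{\Pi_1(a)\Pi_2(b)}$ has a singular value $1$, and the squares of its other singular values sum to $s$. Expand the second moment of the likelihood ratio over two independent permutations, and let $\sigma$ be their quotient. Then
$$1+\chi^2=E_\sigma\prod_{\text{cycles }c}\operatorname{tr}\big((YY^\top)^{|c|}\big)\le E_\sigma\prod_{c}(1+s^{|c|})=\sum_{W\subseteq[N]}s^{|W|}P(\sigma W=W)=\sum_{j=0}^Ns^j.\qquad\square$$

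*Proof of Theorem 4.* Set $q\equiv1/2$, $k=\lceil\log_2(1/\epsilon)\rceil$, $\gamma=\epsilon\sqrt{2(k+1)}$ and $N=\lfloor n/(4k+4)\rfloor$. For small $\epsilon$ we have $2^{-k}\le\gamma\le1/2$ and $N\ge1$.

Take $2N$ left stars and $2N$ right stars. Each has $k$ leaves, joined to its center by undirected edges of probability $1/k$. All other vertices are isolated. We add connections in one of two ways.

- *Undirected.* Match the first $N$ right centers to the other $N$ uniformly at random, by undirected edges of probability $\gamma$.
- *Directed.* Match the left centers to the right centers uniformly at random, by one-way arcs of probability $\gamma$ pointing right.

Both networks lie in $\mathcal N(3,1/2)$. The second has $\|p-p^\top\|_F^2=4N\gamma^2\ge\epsilon^2n$.

The *record* of a star is the restriction of $(S,A)$ to it. Let $\nu_0$ be its law for an isolated star, and $\nu_1$ its law when the center is also infected from outside. Let $\nu_+$ be the restriction of $\nu_0$ to records with an infected center, and let $\theta\ge1/2$ be its mass. Put
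$$\lambda=\nu_1-\nu_0,\qquad \nu=\nu_0+\gamma\theta\lambda,\qquad \alpha=\nu_+-\theta\nu_0 .$$

A directed pair of stars has joint law $\nu_0\otimes\nu_0+\gamma\,\nu_+\otimes\lambda$, with marginals $\nu_0$ and $\nu$. An undirected pair has the extra term $\gamma\,\lambda\otimes\nu_+$, and both its marginals are $\nu$. Subtracting the product of the marginals leaves, respectively,
$$\gamma\,\alpha\otimes\lambda\qquad\text{and}\qquad\gamma(\alpha\otimes\lambda+\lambda\otimes\alpha)-\gamma^2\theta^2\lambda\otimes\lambda. \tag{9}$$

We have $|\alpha|\le\nu_0$ and $\nu\ge(\nu_0+\gamma\nu_1)/2$. Given the seeds, whether a seeded leaf infects the center is independent of which leaves the center would infect. So on records with $j$ seeded leaves,
$$\nu_0\ge\big(1-(1-1/k)^j\big)\nu_1\ge\frac j{2k}\nu_1 .$$
As $j$ is binomial with parameters $k$ and $1/2$,
$$\sum\frac{\nu_1^2}\nu\le E[4k/j;\ j\ge1]+\frac{2^{1-k}}\gamma\le18 .$$
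Hence $\sum\lambda^2/\nu$, $\sum\alpha^2/\nu$ and $\sum\alpha^2/\nu_0$ are all $O(1)$. By (9), each kind of pair has $\chi^2$-divergence $O(\gamma^2)$ from the product of its marginals.

Over $M$ cascades the divergence is $s=(1+O(\gamma^2))^M-1$. This is at most $1/20$ if $M\le c/\gamma^2$ for a small absolute constant $c$. By Lemma 6, the data from each construction are then at total variation distance less than $1/6$ from one common law. Under that law all records are independent, with law $\nu_0$ on the left and $\nu$ on the right. The two constructions are therefore at distance less than $1/3$, and no test succeeds on both with probability $2/3$. □

## 5. Limitations

Inequality (1) is global, and lifts do not orient individual arcs. Take two equal vertex sets $X$ and $Y$ and one further vertex $z$. Give probability $1/2$ to all arcs from $Y$ to $z$ and from $z$ to $X$. Give probability $\eta$ to all arcs from $X$ to $Y$. For $u\in X$ and $v\in Y$, the lift $L_{uv}$ tends to $0$ with $\eta$, while $L_{vu}$ stays bounded away from $0$. So for small $\eta$ the lifts point backwards on all but an $O(1/n)$ fraction of the arcs.

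No method with the sample size of Theorem 3 can locate the asymmetry that it detects.

**Theorem 5.** *For even $n$, there is a distribution on members of $\mathcal N(1,1/2)$, all $1/2$-far from undirected, with the following property. Any algorithm that sees $M\le\frac1{10}\log n$ cascades and names one pair of vertices names an arc with probability $o(1)$.*

*Proof.* Split $V$ into equal halves and match the left half to the right half uniformly at random, by one-way arcs of probability $1/2$. Let $q\equiv1/2$.

In each cascade a right vertex is seeded, infected without being seeded, or uninfected. Each state has probability at least $1/8$, independently across right vertices and cascades. So each of the $3^M$ possible histories has probability at least $8^{-M}\ge n^{-1/4}$. By a Chernoff bound, with probability $1-o(1)$ every history is shared by at least $\sqrt n$ right vertices.

Given the data, the law of the matching is invariant under exchanging right vertices with equal histories. On the event above, any given pair is therefore matched with conditional probability at most $n^{-1/2}$. □

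The constants in Theorem 3 are exponential in $B$, and we have not optimized them. A factor of $\log^2(1/\epsilon)$ remains between Theorems 3 and 4.
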